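# THE OPTIMAL MESSAGE LENGTH FOR UNIVERSAL DECENTRALIZED ESTIMATION IN UNCORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many bits a sensor must send when the sensor noises are uncorrelated but need not be independent. The network has $K$ sensors with a common signal-to-noise ratio (SNR) $\gamma$, shared randomness and no feedback. Its mean squared error (MSE) must be within a factor $\rho>1$ of that of the best linear unbiased estimator (BLUE), for every joint law of signal and noise with the prescribed second moments. As $K$ and the block length grow, with the samples in a block also only uncorrelated, the least average length of a prefix-free message tends to

$$R(\rho,\gamma)=\min_{1/\rho<\alpha\le1}\ \frac{\alpha}{2}\log\Big(1+\frac{1+\gamma}{\alpha\rho-1}\Big)$$

bits per sample. For a single sample and large $K$, the formula is accurate to within 1.26 bits. The minimizer $\alpha$ is the fraction of sensors that transmit, and it falls below one for large $\rho$ exactly when $\gamma>1$. The formula extends to vector sources when observation directions with different SNRs are orthogonal. For finitely many arbitrary sensor types, we determine the attainable lengths to first order at high SNR.

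## 1. INTRODUCTION

Sensors that monitor a common phenomenon also share an environment. A passing disturbance may raise all their noise levels at once, which makes the noises dependent while leaving them uncorrelated. The BLUE is unaffected, since its MSE depends only on second moments. It is natural to ask the same of a decentralized estimation scheme (DES), in which a fusion center (FC) receives only a few bits from each sensor.

Luo and Xiao [7, Section 4] gave such a scheme. Its MSE is at most twice that of the BLUE, and each sensor sends about $C=\frac12\log(1+\gamma)$ bits. They observed that $C$ is the capacity of a virtual Gaussian channel from the source to the sensor. This length looks wasteful, because nearly all of it repeats leading digits of the signal that every other sensor also sends. *Can the repetition be removed, and if not, what is the right length?*

We show that the right length is $R(\rho,\gamma)$, at every SNR. It is attained in the limit by silencing some sensors and letting the others quantize as if they were alone. Binning, modulo quantization and nonlinear fusion therefore gain nothing in the limit. At high SNR we have $R(\rho,\gamma)\sim C/\rho$. The virtual capacity is thus the first-order price of matching the BLUE, and a factor of 2 can be had for half that price.

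Earlier work shows that independence does remove the repetition. For independent Gaussian data, the solution of the CEO problem [9, 11] gives $\frac12\log\frac{\rho}{\rho-1}$ bits per sensor in a large network, whatever the SNR. Gaussian data are also the worst case among sources that are i.i.d. in time and have a given covariance [1]. For independent samples of finite variance, recent one-bit schemes [6, 8] pay for the range of the signal only through an additive logarithmic number of sensors.

Among lower bounds, [14] treats universal one-bit schemes in bounded noise, and [2] bounds Fisher information by mutual information at a single noise level. The closest earlier work is that of Cai and Wei [3]. They show that rate-optimal adaptation to an unknown Gaussian variance, without interaction, costs each sensor a number of bits of the order of the logarithm of the range of variances. Their bounds hold up to constant factors. In our problem the variance is known, and we obtain the whole tradeoff exactly. The main step is to average over a family of laws that trade signal power against noise power in a way that no single sensor can detect.

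## 2. DES IN A HOMOGENEOUS ENVIRONMENT

We scale the noise variance to one and write

$$x_k=\theta+n_k,\qquad k=1,\dots,K.$$

A joint law of $(\theta,n_1,\dots,n_K)$ is *admissible* if

$$\mathrm E(\theta^2)=\gamma,\qquad \mathrm E(n_k\mid\theta)=0,\qquad \mathrm E(n_kn_l)=\delta_{kl}.$$

Nothing else is assumed; in particular, the noise level may depend on $\theta$. We put $V=1+\gamma$, and $\log$ is to base 2.

The sensors and the FC share a random variable $w$, independent of the data. Sensor $k$ forms a binary word $m_k$ from $x_k$, $w$ and private randomness. For each $w$, its possible words form a prefix-free set. A sensor whose only word is the empty one is *silent*. The FC computes $\hat\theta$ from the messages and $w$. The DES is *$\rho$-accurate* if, for every admissible law,

$$\mathrm E(\hat\theta-\theta)^2\le D_\rho:=\Big(\frac1\gamma+\frac K\rho\Big)^{-1}.\tag{1}$$

Here $D_1$ is the MSE of the best linear estimator based on unquantized data.

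We also allow blocks of $N$ samples. Then $\boldsymbol\theta,\mathbf n_k\in\mathbb R^N$, the prescribed second moments are $\gamma\mathbf I$ and $\delta_{kl}\mathbf I$, and the error matrix must be $\preceq D_\rho\mathbf I$. Independence across time is not assumed. The *length* of a DES is the expected number of bits per sensor per sample, maximized over admissible laws. Let $L^*_{K,N}$ be the infimum of the lengths of $\rho$-accurate schemes.

### 2.1. The Optimal Length

**Theorem 2.1** *For all $K,N\ge1$, $\gamma>0$ and $\rho>1$,*

$$R(\rho,\gamma)-\frac{\log(e(K+1))}{2K}\ \le\ L^*_{K,N}\ \le\ \Big(1+\frac\rho K\Big)R(\rho,\gamma)+\delta_N,$$

*where $\delta_N$ depends only on $N$, $\delta_1<1.26$ and $\delta_N\to0$. Hence $L^*_{K,N}\to R(\rho,\gamma)$ as $K,N\to\infty$.*

The proof occupies Sections 2.2 and 2.3, except that the lower bound for $N>1$ follows from Theorem 3.1. The criterion $\mathrm{MSE}\le\rho/K$, stated relative to the BLUE, is (1) with $1/\rho$ replaced by $1/\rho-1/(K\gamma)$. It gives the same limit, since $R$ is continuous in $\rho$.

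**Corollary 2.2** *(a) If $\gamma\le1$, the optimal $\alpha$ is 1 for every $\rho$.*

*(b) If $\gamma>1$, the equation $q(q+V)\ln(1+V/q)=(1+q)V$ has a unique positive root $q^*$, and the optimal $\alpha$ is $\min\{1,(1+q^*)/\rho\}$.*

*(c) For fixed $\rho$ and $\gamma\to\infty$, we have $R(\rho,\gamma)=\frac1\rho\big(C+\frac12\log(e\ln V)\big)+o(1)$.*

**Proof.** Put $q=\alpha\rho-1$ and $h(q)=(1+q)\ln(1+V/q)$. Then $2\rho R\ln2=\min_{0<q\le\rho-1}h(q)$. We have $h'(0+)=-\infty$, $h'(\infty)=0$ and

$$h''(q)=\frac{V\,(V+(2-V)q)}{q^2(q+V)^2}.$$

If $V\le2$, then $h'$ increases to zero, so $h$ decreases. If $V>2$, then $h'$ increases and then decreases to zero, so it changes sign exactly once, at $q^*$. This proves (a) and (b).

For (c), let $\ell=\ln V$. Then $h(1/\ell)=\ell+\ln\ell+1+o(1)$. For $q\le1$ we have $h(q)\ge\ell+q\ell-\ln q\ge\ell+\ln\ell+1$. For $1<q\le\rho-1$ we have $h(q)\ge2(\ell-\ln\rho)$. □

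For example, take $\rho=2$ and an SNR of 40 dB. Then $R\approx4.57$ bits, with about 55% of the sensors active, while $C\approx6.64$ and the CEO rate is $0.5$. In general the CEO rate equals $R(\rho,0)$, which is strictly below $R(\rho,\gamma)$. So the worst-case property of Gaussian data in [1] fails at every SNR once independence is weakened to zero correlation.

### 2.2. A Dithered DES

We use entropy-coded dithered quantization [15]. By [16], for each $N$ and $q>0$ there is a lattice in $\mathbb R^N$ whose Voronoi cell $B$ has the following properties. The uniform law on $B$ has mean zero and covariance $q\mathbf I$, and $B$ has volume $v=(q/G_N)^{N/2}$. Here $G_1=1/12$ and $G_N\to1/(2\pi e)$. Put $\delta_N=\frac12\log(2\pi eG_N)+1/N$.

Let $\alpha$ attain $R(\rho,\gamma)$, let $q=\alpha\rho-1$, and let $\phi$ be the density of $\mathcal N(0,(V+q)\mathbf I)$. The scheme is as follows.

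- Only $K'=\lceil\alpha K\rceil$ sensors are active. Each shares with the FC an independent dither $\mathbf z_k$, uniform on $B$.
- An active sensor finds the lattice point $\boldsymbol\lambda_k$ nearest to $\mathbf x_k+\mathbf z_k$. It sends this point using the Shannon code for the probabilities $v\,\phi(\boldsymbol\lambda-\mathbf z_k)/Z(\mathbf z_k)$, where $Z$ is the normalizing sum.
- The FC averages the vectors $\mathbf y_k=\boldsymbol\lambda_k-\mathbf z_k$ and multiplies the result by $\gamma/(\gamma+\rho/K)$.

**Proof of the upper bound.** The errors $\mathbf y_k-\mathbf x_k$ are uniform on $-B$, and are independent of each other and of the data. The average therefore equals $\boldsymbol\theta$ plus a term uncorrelated with $\boldsymbol\theta$, whose covariance is $\frac{1+q}{K'}\mathbf I\preceq\frac\rho K\mathbf I$. This gives (1).

Since the translates of $B$ tile the space, $\mathrm E\,Z(\mathbf z_k)=1$, and so $\mathrm E\log Z(\mathbf z_k)\le0$. Also $\mathrm E\|\mathbf y_k\|^2=N(V+q)$. The expected number of bits per sample of an active sensor is thus at most

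$$\frac1N\big(1-\log v-\mathrm E\log\phi(\mathbf y_k)\big)=\frac12\log\Big(1+\frac Vq\Big)+\delta_N.\tag{2}$$

Finally, $K'/K\le\min\{1,\alpha(1+\rho/K)\}$. □

### 2.3. The Lower Bound

We need three lemmas. The first two are stated for vector observations, for later use. Let $\mathbf x=\mathbf u+\mathbf n$, where $\mathbf n\sim\mathcal N(0,\mathbf T)$ is independent of $\mathbf u$, and let $m$ be a message formed from $\mathbf x$. Define

$$\mathbf F=\mathbf T^{-1}\mathrm E(\hat{\mathbf n}\hat{\mathbf n}^T)\,\mathbf T^{-1},\qquad\hat{\mathbf n}=\mathrm E(\mathbf n\mid\mathbf u,m,w).\tag{3}$$

This is the Fisher information about $\mathbf u$ in the message, averaged over $\mathbf u$. Clearly $0\preceq\mathbf F\preceq\mathbf T^{-1}$.

**Lemma 2.3** *Let $\mathbf x\sim\mathcal N(0,\mathbf V)$ with $\mathbf V=\mathrm{diag}(V_a)$, and let $m$ have expected length $L$. For $\mathbf T=\mathrm{diag}(t_a)$ with $0<t_a\le V_a$, take $\mathbf u\sim\mathcal N(0,\mathbf V-\mathbf T)$, and let $J_a(\mathbf T)$ be the $a$-th diagonal entry of $\mathbf F$.*

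*(a) $J_a$ is nonincreasing in $t_b$ for each $b\ne a$.*

*(b) Lowering $t_a$ by $\delta<t_a$ raises $J_a$ to at least $J_a/(1-\delta J_a)$.*

*(c) With $\mathbf T(t)=\mathrm{diag}(\min\{t,V_a\})$,*

$$\frac12\sum_a\int_0^{V_a}J_a(\mathbf T(t))\,dt\le L\ln2.$$

Part (b) is a conditional form of Stam's inequality [12]. Part (c) is an integrated form of the relation between information and estimation in [5]; see also [13].

**Proof.** Up to scaling, $u_a$ is an observation of $x_a$ in independent Gaussian noise of variance $1/s_a$, where $s_a=1/t_a-1/V_a$. The minimum MSE of $x_a$ given $(\mathbf u,m,w)$ is $e_a=t_a-t_a^2J_a$. It is positive because $m$ is discrete.

Raising $t_b$ degrades the observation $u_b$, so $e_a$ cannot decrease. This proves (a).

Raising $s_a$ by $\Delta$ amounts to supplying one more independent observation of $x_a$, with noise variance $1/\Delta$. Even a linear update reduces the error to $e_a/(1+\Delta e_a)$. Hence

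$$\frac1{e_a}-\frac1{t_a}=\frac{J_a}{1-t_aJ_a}$$

does not decrease when $t_a$ is lowered, which is (b).

For (c), measure information in nats and put

$$\Phi=I(\mathbf u;m,w)=I(\mathbf x;\mathbf u)-I(\mathbf x;\mathbf u\mid m,w).$$

For any input of finite variance to parallel Gaussian channels, the derivative of the mutual information in $s_a$ is half the minimum MSE of the $a$-th input [5, 10]. Applying this to both terms gives $\partial\Phi/\partial s_a=\frac12(t_a-e_a)=\frac12t_a^2J_a$. Along $\mathbf T(t)$ we have $ds_a=-dt/t^2$ while $t<V_a$, and $\Phi=0$ at $\mathbf T=\mathbf V$. The left side of (c) is therefore $\lim_{t\to0}\Phi$. Finally, $\Phi\le H(m\mid w)\le L\ln2$. □

The next lemma is the van Trees inequality [4]. We include a proof that needs no regularity of the message functions.

**Lemma 2.4** *Let $\mathbf x_k=\mathbf A_k\boldsymbol\theta+\mathbf n_k$, where $\boldsymbol\theta\sim\mathcal N(0,\boldsymbol\Gamma)$ and the $\mathbf n_k\sim\mathcal N(0,\mathbf T_k)$ are independent and nondegenerate. Let $\mathbf F_k$ be (3) with $\mathbf u=\mathbf A_k\boldsymbol\theta$. If a DES has a finite error matrix $\mathcal E$, then*

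$$\mathcal E^{-1}\preceq\boldsymbol\Gamma^{-1}+\sum_k\mathbf A_k^T\mathbf F_k\mathbf A_k.$$

**Proof.** The Gaussian vector $\mathbf S=\boldsymbol\Gamma^{-1}\boldsymbol\theta-\sum_k\mathbf A_k^T\mathbf T_k^{-1}\mathbf n_k$ is uncorrelated with all the observations, hence independent of $\hat{\boldsymbol\theta}$. So $\mathrm E(\mathbf S(\boldsymbol\theta-\hat{\boldsymbol\theta})^T)=\mathbf I$. This remains true if $\mathbf S$ is replaced by its conditional mean given $\boldsymbol\theta$, $w$ and the messages.

Given $(\boldsymbol\theta,w)$, the pairs $(\mathbf n_k,m_k)$ are independent. The conditional mean is thus obtained by replacing each $\mathbf n_k$ with $\hat{\mathbf n}_k$, and its covariance is the right side of the claim. The matrix Cauchy–Schwarz inequality completes the proof. □

The third lemma is where $R$ appears.

**Lemma 2.5** *Let $\kappa>0$, let $J\ge0$ be measurable on $(0,V)$, and put*

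$$f(t)=\Big(J(t)+\frac1{\kappa(V-t)}\Big)^{-1}.$$

*Suppose that*

*(i) $J(t)\ge1/(\rho-1+t)$ for $t\le1$, and*

*(ii) $\mathrm E f(\tau)\le\rho$ for every random variable $\tau$ in $(0,V)$ with mean 1 and at most two values.*

*Then*

$$\frac1{2\ln2}\int_0^VJ(t)\,dt\ge R(\rho,\gamma)-\frac{\log(e(\kappa+1))}{2\kappa}.$$

**Proof.** Condition (ii) says that $f(1)\le\rho$ and that, for all $t_0<1<t_1$,

$$\frac{f(t_1)-\rho}{t_1-1}\le\frac{\rho-f(t_0)}{1-t_0}.$$

Let $b_0$ be the supremum of the left side. Then $f(t)\le\rho+b_0(t-1)$ on $(0,V)$, and $b_0\le\rho$ because $f>0$.

Put $b=\max\{b_0,1\}$ and $p(t)=\rho+b(t-1)$. Since $1\le b\le\rho$, we have $p(t)\ge t$. Moreover,

$$J(t)\ge\frac1{p(t)}-\frac1{\kappa(V-t)}.$$

This follows from $f\le p$, unless $b_0<1$ and $t<1$, in which case it follows from (i). Since $J\ge0$ and $1/p\le1/t$, we may replace the subtracted term by $\min\{1/t,1/(\kappa(V-t))\}$. The integral of this minimum over $(0,V)$ is

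$$\frac{\ln(\kappa+1)}\kappa+\ln\Big(1+\frac1\kappa\Big)\le\frac{\ln(e(\kappa+1))}\kappa.$$

With $\alpha=1/b$,

$$\int_0^V\frac{dt}{p(t)}=\alpha\ln\Big(1+\frac V{\alpha\rho-1}\Big)\ge2R(\rho,\gamma)\ln2,$$

where the integral is infinite if $b=\rho$. □

**Proof of the lower bound for $N=1$.** For $0<t<V$, let $\mathbb P_t$ be the law under which $\theta\sim\mathcal N(0,V-t)$ and the $n_k\sim\mathcal N(0,t)$ are all independent. This family has two useful properties.

- Each $x_k$ has law $\mathcal N(0,V)$, whatever $t$ is.
- The mixture $\mathrm E\,\mathbb P_\tau$ is admissible whenever $\mathrm E\tau=1$.

By the first property, Lemma 2.3 applies to each sensor and defines functions $J_k(t)$. Let $J$ be their average, and take $\kappa=K$.

By Lemma 2.4, the MSE under $\mathbb P_t$ is at least $f(t)/K$. The second property then gives $\mathrm Ef(\tau)\le KD_\rho\le\rho$, which is (ii).

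At $t=1$, Lemma 2.4 and (1) give $1/\gamma+KJ(1)\ge1/D_\rho$, that is, $J(1)\ge1/\rho$. For $t<1$, the map $z\mapsto z/(1-(1-t)z)$ is convex and increasing on $[0,1]$. Lemma 2.3(b) and Jensen's inequality therefore give (i).

By Lemma 2.3(c), the average length under $\mathbb P_1$ is at least $\frac1{2\ln2}\int_0^VJ$. Now apply Lemma 2.5. □

The slope $b$ in Lemma 2.5 measures how fast the MSE may grow with the noise level. The scheme of Section 2.2 realizes each slope $b\ge1$ by using a fraction $1/b$ of the sensors, and Stam's inequality shows that a slope below one is of no use. This is why the two bounds meet.

## 3. EXTENSION TO VECTOR SOURCES

Let $\mathbf x_k=\mathbf H_k\boldsymbol\theta+\mathbf n_k$ with $\boldsymbol\theta\in\mathbb R^s$. A law is now admissible if

$$\mathrm E(\boldsymbol\theta\boldsymbol\theta^T)=\mathbf I,\qquad\mathrm E(\mathbf n_k\mid\boldsymbol\theta)=0,\qquad\mathrm E(\mathbf n_k\mathbf n_l^T)=\delta_{kl}\mathbf C_k,$$

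where $\mathbf C_k\succ0$. Assume that $\boldsymbol\Sigma=\sum_k\mathbf H_k^T\mathbf C_k^{-1}\mathbf H_k$ is invertible. A DES is $\rho$-accurate if its error matrix is $\preceq(\mathbf I+\boldsymbol\Sigma/\rho)^{-1}$ for every admissible law. Blocks are treated as before.

After whitening and a rotation, sensor $k$ holds scalar *readings*

$$x_{k,a}=\mathbf h_{k,a}^T\boldsymbol\theta+n_{k,a},$$

with uncorrelated noises of unit variance. The vectors $\mathbf h_{k,a}$ of one sensor are orthogonal, and the numbers $\gamma_{k,a}=\|\mathbf h_{k,a}\|^2$ are the nonzero eigenvalues of $\mathbf H_k^T\mathbf C_k^{-1}\mathbf H_k$. Any remaining coordinates are pure noise. Our schemes discard them, and our lower bounds take them to be independent Gaussians, which count as private randomness.

Let $r$ be the number of readings in the network. We assume:

**(O)** Any two of the vectors $\mathbf h_{k,a}$ that have different lengths are orthogonal.

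This holds when all sensors have the same $(\mathbf H,\mathbf C)$. It also holds when all readings have the same SNR, whatever their directions.

**Theorem 3.1** *Assume (O), and let $R_{\rm tot}=\sum_{k,a}R(\rho,\gamma_{k,a})$. For every block length $N$, the least worst-case expected number of bits per sample sent by a $\rho$-accurate network lies between*

$$R_{\rm tot}-\frac s2\log\Big(e\Big(1+\frac rs\Big)\Big)\qquad\text{and}\qquad R_{\rm tot}+\rho\sum_{\mathbf h}R(\rho,\|\mathbf h\|^2)+r\delta_N,$$

*where the last sum is over the distinct vectors among the $\mathbf h_{k,a}$.*

**Proof.** *Upper bound.* Suppose $\mathbf h$ occurs $K_{\mathbf h}$ times, and let $\alpha$ be optimal for the SNR $\|\mathbf h\|^2$. Report $\lceil\alpha K_{\mathbf h}\rceil$ of these readings as in Section 2.2. The reports have uncorrelated errors of variance $\alpha\rho$, so the best linear estimator based on them is $\rho$-accurate. The length follows from (2) and $\lceil\alpha K_{\mathbf h}\rceil\le\alpha(K_{\mathbf h}+\rho)$.

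*Lower bound.* A block is itself an instance of the model. It satisfies (O), with $s$, $r$ and $R_{\rm tot}$ multiplied by $N$. So we may take $N=1$.

Group the readings by SNR. Group $i$ has $r_i$ readings of SNR $\gamma_i$, whose vectors span a subspace $\mathcal S_i$ of dimension $s_i$. By (O), $\mathbb R^s$ is the orthogonal sum of these subspaces. The matrix $\boldsymbol\Sigma$ is block diagonal, with blocks $\boldsymbol\Sigma_i$ of trace $r_i\gamma_i$. Put $V_i=1+\gamma_i$ and $\kappa_i=r_i/s_i$.

For $\mathbf t=(t_i)$ with $0<t_i\le V_i$, define $\mathbb P_{\mathbf t}$ as follows. The signal is Gaussian with covariance $\frac{V_i-t_i}{\gamma_i}\mathbf I$ on $\mathcal S_i$, and the noises of group $i$ are $\mathcal N(0,t_i)$. All these components are independent. As before, the law of each sensor's observation does not depend on $\mathbf t$, and a mixture is admissible if each $t_i$ has mean 1.

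Let $J_i(\mathbf t)$ be the average over group $i$ of the quantities $J_a$ of Lemma 2.3. Let $\mathcal E_i(\mathbf t)$ be the $\mathcal S_i$ block of the error matrix under $\mathbb P_{\mathbf t}$. For $t_i<V_i$, apply Lemma 2.4 to the $\mathcal S_i$ component of $\boldsymbol\theta$, adjoining the other components to $w$ and treating the other noises as private randomness. Taking traces gives

$$\operatorname{tr}\mathcal E_i(\mathbf t)^{-1}\le r_i\gamma_i\Big(J_i(\mathbf t)+\frac1{\kappa_i(V_i-t_i)}\Big).\tag{4}$$

The Cauchy–Schwarz inequality gives $(\operatorname{tr}\boldsymbol\Sigma_i)^2\le\operatorname{tr}(\boldsymbol\Sigma_i\mathcal E_i\boldsymbol\Sigma_i)\operatorname{tr}\mathcal E_i^{-1}$. Over an admissible mixture, the mean of $\mathcal E_i$ is $\preceq\rho\boldsymbol\Sigma_i^{-1}$. Hence every such mixture with $t_i<V_i$ satisfies

$$\mathrm E\Big[\Big(J_i(\mathbf t)+\frac1{\kappa_i(V_i-t_i)}\Big)^{-1}\Big]\le\rho.\tag{5}$$

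Put $t_j(t)=\min\{t,V_j\}$. We check the conditions of Lemma 2.5 for the function $t\mapsto J_i(\mathbf t(t))$ on $(0,V_i)$, with $\kappa=\kappa_i$.

For (i), accuracy at $\mathbf t=\mathbf 1$ gives $\operatorname{tr}\mathcal E_i^{-1}\ge s_i+r_i\gamma_i/\rho$. By (4), $J_i(\mathbf 1)\ge1/\rho$. For each reading, lower its own noise variance from 1 to $t$ using Lemma 2.3(b), and then lower the others using Lemma 2.3(a). Jensen's inequality gives (i) as before.

For (ii), let $\tau\in(0,V_i)$ have mean 1. Each $t_j(\tau)$ has mean at most $1<V_j$. So there are $\beta_j\in[0,1)$, with $\beta_i=0$, such that

$$t_j'=(1-\beta_j)\,t_j(\tau)+\beta_jV_j$$

has mean exactly 1. Then (5) holds for $\mathbf t'$. Only the variances of other groups have been raised, so $J_i(\mathbf t')\le J_i(\mathbf t(\tau))$ by Lemma 2.3(a). This proves (ii).

Summing Lemma 2.3(c) over the sensors and applying Lemma 2.5 to each group, we find that the expected total length under $\mathbb P_{\mathbf 1}$ is at least

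$$R_{\rm tot}-\sum_i\frac{s_i}2\log\Big(e\Big(1+\frac{r_i}{s_i}\Big)\Big).$$

Concavity of the logarithm completes the proof. □

For identical sensors, the optimal length per sensor therefore tends to $\sum_aR(\rho,\gamma_a)$ as $K,N\to\infty$, where the $\gamma_a$ are the eigenvalues of $\mathbf H^T\mathbf C^{-1}\mathbf H$. When these are all large, the limit is asymptotic to $\frac1{2\rho}\log\det(\mathbf I+\mathbf H^T\mathbf C^{-1}\mathbf H)$. This is $1/\rho$ times the length in [7, Theorem 4.3].

## 4. SENSORS OF UNEQUAL QUALITY

Without (O), we obtain the answer to first order at high SNR. Fix finitely many types $j$, with matrices $\mathbf A_j$ of full row rank $d_j$. A sensor of type $j$ has whitened observation

$$\mathbf x_k=\sqrt P\,\mathbf A_j\boldsymbol\theta+\mathbf n_k.$$

We may assume that the rows of each $\mathbf A_j$ are orthogonal. There are $K_j$ sensors of type $j$, with $K_j/K\to\pi_j>0$. We take $N=1$ and let $K,P\to\infty$.

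Call $((\ell_j),\mathbf D)$, with $\mathbf D\succ0$, *attainable* if some sequence of schemes has the following two properties, uniformly over admissible laws. The error matrix is $\preceq(1+o(1))\mathbf D/(KP)$. The sensors of type $j$ send on average at most $(\ell_j+o(1))\frac12\log P$ bits.

**Theorem 4.1** *The pair $((\ell_j),\mathbf D)$ is attainable if and only if there are symmetric matrices $\mathbf E_j$ with*

$$0\preceq\mathbf E_j\preceq\mathbf I,\qquad\operatorname{tr}\mathbf E_j\le\ell_j,\qquad\sum_j\pi_j\mathbf A_j^T\mathbf E_j\mathbf A_j\succeq\mathbf D^{-1}.$$

*The condition remains necessary if the guarantees are required only when the noise is independent of $\boldsymbol\theta$.*

**Proof.** *Sufficiency.* Take an orthonormal eigenbasis of $\mathbf E_j$. For each eigenpair $(\mu,\mathbf v)$, let $\lceil\mu K_j\rceil$ sensors of type $j$ report $\mathbf v^T\mathbf x_k$ as in Section 2.2, with $q=1/\log P$. By (2), each report costs at most $(1+o(1))\frac12\log P$ bits. The reports have uncorrelated errors of variance $1+q$. Their BLUE thus has error matrix $\preceq(1+q)\big(P\sum_jK_j\mathbf A_j^T\mathbf E_j\mathbf A_j\big)^{-1}$.

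*Necessity.* Fix $\epsilon\in(0,1)$. Let $\lambda>0$ be the least eigenvalue of the matrices $\mathbf A_j\mathbf A_j^T$, and put $t_*=\epsilon\lambda P$. For $1\le t\le t_*$, consider the following admissible law.

- The signal is $\mathcal N(0,(1-\epsilon)\mathbf I)$ with probability $1-\epsilon$, and $\mathcal N(0,(2-\epsilon)\mathbf I)$ otherwise.
- Independently, with probability $1/t$ the noises are i.i.d. $\mathcal N(0,t\mathbf I)$, and otherwise they all vanish.

This law gives weight $(1-\epsilon)/t$ to the Gaussian model with $\boldsymbol\Gamma=(1-\epsilon)\mathbf I$ and $\mathbf T_k=t\mathbf I$. Let $\mathbf F_k(t)$ be (3) in that model. By Lemma 2.4, uniformly in $t$,

$$\frac{\mathbf I}{1-\epsilon}+P\sum_j\sum_{k\text{ of type }j}\mathbf A_j^T\mathbf F_k(t)\mathbf A_j\succeq(1-\epsilon-o(1))\frac{KP}t\mathbf D^{-1}.$$

Define

$$\mathbf E_j=\frac1{K_j\ln t_*}\sum_{k\text{ of type }j}\int_1^{t_*}\mathbf F_k(t)\,dt.$$

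Since $\mathbf F_k(t)\preceq\mathbf I/t$, we have $0\preceq\mathbf E_j\preceq\mathbf I$. Integrating the preceding inequality over $[1,t_*]$ and dividing by $KP\ln t_*$ gives

$$\sum_j\pi_j\mathbf A_j^T\mathbf E_j\mathbf A_j\succeq(1-\epsilon-o(1))\mathbf D^{-1}.$$

Next, apply Lemma 2.3(c) to a sensor of type $j$ under the Gaussian admissible law. For $1\le t\le t_*$ we have $\mathbf T(t)=t\mathbf I$, and $\mathbf u$ has covariance $P\mathbf A_j\mathbf A_j^T-(t-1)\mathbf I$. This lies between $(1-\epsilon)P\mathbf A_j\mathbf A_j^T$ and $P\mathbf A_j\mathbf A_j^T$. So the density of $\mathbf u$ is everywhere at least $(1-\epsilon)^{d_j/2}$ times its density in the model defining $\mathbf F_k(t)$.

The conditional second moment of $\hat{\mathbf n}$ given $\mathbf u$ does not depend on the law of $\mathbf u$. The expected length $L_k$ therefore satisfies

$$L_k\ln2\ge\frac12(1-\epsilon)^{d_j/2}\int_1^{t_*}\operatorname{tr}\mathbf F_k(t)\,dt.$$

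As $\ln t_*\sim\ln P$, this gives $\operatorname{tr}\mathbf E_j\le(1-\epsilon)^{-d_j/2}\ell_j+o(1)$. Pass to convergent subsequences, first as $K,P\to\infty$ and then as $\epsilon\to0$. □

To match the BLUE we need $\mathbf D^{-1}=\sum_j\pi_j\mathbf A_j^T\mathbf A_j$. This forces $\mathbf E_j=\mathbf I$, and hence $\ell_j\ge d_j$. To first order, every type must then send its full virtual capacity $\frac12\log\det(\mathbf I+P\mathbf A_j^T\mathbf A_j)$.

For a scalar source with noise variances $\sigma_j^2$, the condition of Theorem 4.1 becomes

$$\frac1D\le\sum_j\pi_j\frac{\min\{1,\ell_j\}}{\sigma_j^2}.$$

Sensors that send a given fraction of their virtual capacity thus contribute that fraction of their precision. We have not determined the exact lengths at finite SNR when (O) fails, nor closed the 1.26-bit gap for a single sample.
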